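# Why Alternation Stabilizes Predictive Regret Matching⁺: Bounded Regret in Every Matrix Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive regret matching⁺ (PRM⁺) with alternating updates is among the fastest solvers for zero-sum games in practice, yet its standard regret bound is only $O(\sqrt T)$. Its regret vector can shrink, which raises its effective learning rate and destabilizes the opponent. Constant-regret guarantees have therefore been proved for modified algorithms. We show that, under alternation, no modification is needed: in every zero-sum matrix game, the regrets of both players stay bounded for all time. We also prove a bound of order $(T\log T)^{2/5}$ that is uniform over games, and extend both results to polytopes. If one player has at most nine actions, the averaged strategies approach equilibrium at rate $O(1/T)$. The analysis adapts the view of Lyu, Li and Arora that the norm of a scale-invariant parameter acts as a self-correcting learning rate.

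## 1 Introduction

Regret matching [2], its clipped version RM⁺ [3] and the predictive version PRM⁺ [5] are the basic components of large-scale game solvers. They have no step size. A player stores a nonnegative vector of accumulated regrets, adds a prediction in the case of PRM⁺, and normalizes the result to obtain a strategy. In practice the players *alternate*: the second player learns from the strategy that the first has just computed.

Prediction gives constant regret to gradient methods in zero-sum games [15], but that argument fails for PRM⁺. Farina et al. [6] identified the reason. One player's regret vector can approach the origin, its strategy then jumps, and its opponent can no longer predict it. In their experiments on a $3\times3$ game with simultaneous updates, the opponent's regret grows like $\sqrt T$. The known remedies restart the algorithm, cut the origin out of its state space [6], or forbid the norm to decrease [8, 9].

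Cai et al. [7] observed that on this same game, unmodified PRM⁺ converges quickly once the players alternate. They pointed out that no convergence guarantee was known for it. This leaves the following question.

> Does alternation remove the instability of PRM⁺, or is there a game in which the regret of alternating PRM⁺ still grows without bound?

We answer it using an idea from the theory of normalization layers. Lyu, Li and Arora [1] study gradient descent with weight decay on a scale-invariant loss. There the parameter norm sets the effective learning rate. The norm decays while training is stable, and the resulting oscillations push it back up. Rather than exclude the oscillations, they determine their cumulative size by summing the recursion for the norm.

PRM⁺ has the same structure. Strategies are scale-invariant functions of the state, updates are orthogonal to the state, and the prediction plays the role of weight decay. We therefore allow a player to become unstable and ask what its oscillations cost.

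### 1.1 Our Contributions

All results concern the unmodified algorithm. A player's regret is measured against the utility vectors that the player observes.

1. In every zero-sum matrix game, both regret vectors are bounded for all time (Theorem 4.4). No uniqueness or nondegeneracy is assumed. The bound depends on the game.
2. In all games with at most $d$ actions per player, the regret is at most $\mathrm{poly}(d)\,(T\log T)^{2/5}$ (Theorem 4.5).
3. Both results extend to bilinear games on polytopes. They thus cover alternating Predictive Treeplex Blackwell⁺ [11] in every two-player zero-sum extensive-form game with perfect recall (Theorem 4.8).
4. If one player has at most nine actions, the averages have duality gap $O(1/T)$. If both have at most eight, the last iterate converges to the set of equilibria (Section 5). This covers the example of [6, 7].

Under alternation, small regret does not by itself imply a small duality gap. We claim convergence to equilibrium only under the conditions of Section 5.

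**Technical Contribution.** We first show that substantial growth can occur only while one norm is large and the other is small. We then show that alternation makes the player with the small norm pay for the other's growth. Each gain that the large-norm player makes by responding to an oscillation is a loss to the oscillating player. That player's norm is small, so its regret on every time interval is small, and the growth cannot continue.

## 2 Related Works

**Faster Variants of Regret Matching.** PRM⁺ has regret $O(\sqrt T)$ against any opponent [5]. Farina et al. [6] obtain better self-play bounds for stabilized variants with a step size. Zhang, Anagnostides and Sandholm [8] interpret the regret norm as an inverse learning rate. They shift the prediction so that this norm never decreases, and obtain a scale-invariant method with rate $O(1/T)$. Sullins and Kash [9] prove constant regret for that modified learner with the previous utility as prediction, including under alternation. Li and Huang [14] study last-iterate rates for a learner of the same family. To our knowledge, no $o(\sqrt T)$ regret bound was known for unmodified alternating PRM⁺ in general matrix games.

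**Understanding Alternation.** Burch, Moravčík and Schmid [10] repaired the convergence proof of alternating RM⁺ by showing that an update never lowers the updating player's payoff. PRM⁺ lacks this property, and Section 5 gives a summed substitute. Alternation is also the subject of recent work by Nguyen et al. [12] and by Li and Huang [13]. We have seen only excerpts of these two papers, and our priority statement is subject to that limitation.

**Scale Invariance and Effective Learning Rates.** Arora, Li and Lyu [20] showed that norm growth tunes the learning rate of scale-invariant parameters. We take from [1] the picture in which decay and oscillation compete, and the method of summing the norm recursion through an unstable period. No theorem of [1] is used. Our treatment of the stable regime is the usual argument for optimistic methods [15, 16], also used in [6]. The moving comparator in Appendix C.3 is inspired by last-iterate analyses of subgradient descent [18, 19].

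## 3 Preliminaries

The row player maximizes $x^\top Ay$ and the column player minimizes it, over probability vectors $x\in\mathbb R^m$ and $y\in\mathbb R^n$. Let $v$ be the value of the game, and put
$$f(y)=\max_i(Ay)_i,\qquad \mathrm{Gap}(x,y)=f(y)-\min_j(A^\top x)_j .$$
Rescaling $A$ does not change the strategies played, so we assume $|A_{ij}|\le\frac12$. We write $d=\max\{m,n\}$ and use $\|\cdot\|$ for the Euclidean norm. The letter $C$ denotes a positive constant, bounded by a polynomial in $d$, that may change from line to line.

**Alternating PRM⁺** [7, Algorithm 8] starts from $R_0=\theta_0=0$, $Q_0=\phi_0=0$ and arbitrary strategies $x_0,y_0$. With $g_t=x_t^\top Ay_t$ and $g_t'=x_{t+1}^\top Ay_t$, it computes
$$
\begin{aligned}
r_t&=Ay_t-g_t\mathbf 1, & R_{t+1}&=[R_t+r_t]^+, & \theta_{t+1}&=[R_{t+1}+r_t]^+, & x_{t+1}&=\frac{\theta_{t+1}}{\|\theta_{t+1}\|_1},\\
s_t&=g'_t\mathbf 1-A^\top x_{t+1}, & Q_{t+1}&=[Q_t+s_t]^+, & \phi_{t+1}&=[Q_{t+1}+s_t]^+, & y_{t+1}&=\frac{\phi_{t+1}}{\|\phi_{t+1}\|_1}.
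\end{aligned}\tag{1}
$$
Here $0/0$ means the uniform strategy. Note that $\langle r_t,\theta_t\rangle=\langle s_t,\phi_t\rangle=0$ and $\|r_t\|,\|s_t\|\le\sqrt d$.

Let $N_t=\max\{\|R_t\|,\|Q_t\|\}$. Since $r_t\le R_{t+1}-R_t$, summation by parts gives the weighted regret bound of [4]. For every strategy $x$ and all nonnegative nondecreasing weights $\omega_t$,
$$\sum_{t=u}^{w-1}\omega_t\,(x^\top Ay_t-g_t)\le\omega_{w-1}\langle R_w,x\rangle\le\omega_{w-1}\|R_w\|. \tag{2}$$
The same holds for the column player. Hence $N_T$ bounds both regrets on every interval ending at $T$.

The *improvements* made by the two updates are
$$I_t=\langle r_t,x_{t+1}\rangle=g'_t-g_t,\qquad J_t=\langle s_t,y_{t+1}\rangle=g'_t-g_{t+1}. \tag{3}$$

The roles of the players can be exchanged. The triples $(Q_t,\phi_t,y_t)$ and $(R_{t+1},\theta_{t+1},x_{t+1})$ satisfy (1) as the row and column states for the matrix $-A^\top$. Lemmas 4.1, 4.6 and 4.7 use only the recursion (1), so they also apply to this *exchanged run*.

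For the column player, define
$$a_t=Q_{t+1}-Q_t,\quad b_t=\phi_{t+1}-Q_{t+1},\quad k_t=a_t-s_t\ge0,\quad \sigma_t=\|a_t\|+\|a_{t-1}\|,$$
$$\rho_t=\|Q_t\|,\quad S_t=\|\phi_t\|_1,\quad H_t=\tfrac12(\rho_{t+1}^2-\rho_t^2),\quad P_t=\langle s_t,\phi_{t+1}\rangle=S_{t+1}J_t .$$
A superscript $R$ denotes the corresponding quantity of the row player. We call $1/S_t$ the *effective learning rate*. When no coordinate is clipped, orthogonality gives
$$\rho_{t+1}^2=\rho_t^2-\|s_{t-1}\|^2+\|s_t-s_{t-1}\|^2 .$$
So the norm decays under slowly varying feedback and grows under oscillating feedback. The next lemma takes clipping into account.

**Lemma 3.1.** For $t\ge1$ we have $\|b_t\|\le\|a_t\|\le\sqrt d$, $\ \|\phi_{t+1}-\phi_t\|\le2\sigma_t$ and $|H_t|+|P_t|\le C\sigma_t$. Moreover:

1. $P_t\ge H_t+\frac12\|a_t\|^2$;
2. $P_t\ge\|b_t\|^2-\frac14\|b_{t-1}\|^2$;
3. $H_t\le\|s_t-s_{t-1}\|^2-\frac16\|a_t\|^2$;
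4. $S_t\le\big(1+\sqrt{|\operatorname{supp}\phi_t|}\big)\,S_{t+1}$.

The same statements hold for the row player.

All lemmas are proved in the appendices.

## 4 Alternating PRM⁺ on Zero-Sum Games

### 4.1 Growth Requires Leaving the Stable Regime

When both norms are large, both strategies move slowly and the predictions are accurate. We call this the *stable regime*.

**Lemma 4.1.** There is $K_0\ge4\sqrt d$, bounded by a polynomial in $d$, with the following property. Let $K\ge K_0$ and $2\le u\le w$. If $\|R_t\|\ge K_0$ and $\|Q_t\|\ge K$ for $u\le t<w$, then with $\gamma=K_0^2/K^2$,
$$\|R_w\|^2+\gamma\|Q_w\|^2\le\|R_u\|^2+\gamma\|Q_u\|^2+K_0^2 .$$

Because the weight $\gamma$ is small, a norm that has become small stays small while the other norm grows by a constant factor.

**Definition 4.2.** An interval $[u,w]$ with $2\le u<w$ is a *$(K,B)$-lopsided window* if $\|R_t\|\le B$ and $\rho_t\ge K$ for all $u\le t\le w$.

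**Lemma 4.3.** Let $\Lambda\ge10$, $B=2\Lambda K_0$ and $K\ge B$. If $N_T\ge\Lambda K$, then the run or the exchanged run has a $(K,B)$-lopsided window $[u,w]\subseteq[2,T]$ with
$$\rho_u\le6K,\qquad\rho_w\ge(\Lambda-1)K,\qquad\max_{u\le t\le w}\rho_t\le(\Lambda+1)K .$$

### 4.2 Dynamics in a Lopsided Window

#### 4.2.1 Main Theorems

**Theorem 4.4.** For every matrix $A$ there is a finite $C_A$ such that alternating PRM⁺ satisfies $N_T\le C_A$ for all $T$ and all initial strategies. In particular, each player's regret on every time interval is at most $C_A$.

**Theorem 4.5.** For every $A\in[-\frac12,\frac12]^{m\times n}$ and $T\ge1$,
$$N_T\le\mathrm{poly}(d)\,\big(T\log(eT)\big)^{2/5}.$$

Each theorem follows from a bound on the growth inside a window.

**Lemma 4.6.** For every $A$ there is $\Lambda_A$ with the following property. For every $B$ there is $K(A,B)$ such that every $(K,B)$-lopsided window with $K\ge K(A,B)$ satisfies $\rho_w\le\Lambda_A\rho_u$.

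**Lemma 4.7.** There is $C_2$, bounded by a polynomial in $d$, with the following property. Let $K^{5/2}\ge C_2T\log(eT)$. Every $(K,20K_0)$-lopsided window of length at most $T$ on which $\rho_t\le11K$ satisfies $\rho_w-\rho_u\le K$.

*Proof of Theorem 4.4.* Take $\Lambda=6\max\{\Lambda_A,\Lambda_{-A^\top}\}+10$, $\ B=2\Lambda K_0$ and $K=\max\{B,K(A,B),K(-A^\top,B)\}$. If $N_T\ge\Lambda K$, Lemmas 4.3 and 4.6 give
$$(\Lambda-1)K\le\rho_w\le(\Lambda-10)K,$$
which is impossible. ∎

*Proof of Theorem 4.5.* Take $\Lambda=10$ and $K=\max\{20K_0,(C_2T\log(eT))^{2/5}\}$. If $N_T\ge10K$, Lemma 4.3 gives a window with $\rho_w-\rho_u\ge3K$. This contradicts Lemma 4.7. ∎

#### 4.2.2 Proof Idea

By (3), every column strategy $z$ satisfies
$$\langle Q_{t+1}-Q_t,z\rangle=\langle k_t,z\rangle+g_t'-x_{t+1}^\top Az\ \ge\ \langle k_t,z\rangle+J_t+g_{t+1}-f(z). \tag{4}$$
The term $J_t$ is due to alternation. We describe its use informally here; the proofs are in Appendix C.

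**Improvement Outpaces Growth.** Ignore clipping and boundary terms, and let $z$ be optimal. In a lopsided window the row player has little regret, so $\sum(g_t-v)\ge-B$. Summing (4) shows that $\|z\|\rho_w$ is at least about $\sum J_t$. Without clipping,
$$P_t=2\|s_t\|^2-\langle s_t,s_{t-1}\rangle,\qquad H_t=\tfrac12\|s_t\|^2-\langle s_t,s_{t-1}\rangle .$$
Thus $\sum P_t$ is at least about $2\sum H_t$, and each unit of growth of $\rho_t$ contributes at least about $2\|y_t\|$ to $\sum J_t$. If $\|y_t\|\ge\|z\|$, this gives $\rho_w\gtrsim2(\rho_w-\rho_u)$, so the norm can at most double.

**The Minimum-Norm Equilibrium.** We choose $z$ close to the optimal strategy of least norm. Any strategy of noticeably smaller norm is exploitable. Such a strategy changes slowly, so the row player exploits it, and the term $g_{t+1}-v$ in (4) covers the deficit.

**Clipping.** Clipping can destroy the factor $2$. Strict complementarity restores a factor greater than $1$. Clipping on the support of $z$ is charged to $\langle k_t,z\rangle$. Actions outside that support lose a fixed amount against an optimal row strategy.

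**A Uniform Bound.** For Lemma 4.7 we replace the equilibrium by a running average of the $y_t$. This bounds $\sum\|a_t\|^2$ with no game-dependent constant, and Cauchy–Schwarz then bounds the growth.

**Extensions.** Let $\mathcal C=\{y\ge0:My=0\}$ be a nonzero cone, and let $\mathbf e$ have positive inner product with every nonzero element of $\mathcal C$. Take $Y=\{y\in\mathcal C:\langle\mathbf e,y\rangle=1\}$ as the strategy set. In (1), replace $\mathbf 1$ by $\mathbf e$, $[\cdot]^+$ by Euclidean projection onto $\mathcal C$, and $\|\phi\|_1$ by $\langle\mathbf e,\phi\rangle$. Any strategy may be played when $\phi=0$. Do the same for the row player's set $X$. For sequence-form strategy sets this is the alternating form of Predictive Treeplex Blackwell⁺ [11].

**Theorem 4.8.** Theorems 4.4 and 4.5 hold for this algorithm, with $\mathrm{poly}(d)$ replaced by a constant that depends only on the two cones and their normalizing vectors.

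## 5 Case Study: Games with Few Actions

Fix $k\ge0$. Let $\bar x_T,\bar y_T$ be the averages of the iterates $0,\dots,T-1$ with weights $(t+1)^k$. The cases $k=0,1,2$ are the usual uniform, linear and quadratic averages.

**Theorem 5.1.** If $\min\{m,n\}\le9$, then
$$\mathrm{Gap}(\bar x_T,\bar y_T)\le\frac{4(k+1)}{T}\Big(1+\max_{t\le T}N_t\Big).$$
Hence the gap is $O_{A,k}(1/T)$. It is also at most $(k+1)\,\mathrm{poly}(d)\,T^{-3/5}\log^{2/5}(eT)$.

In a game of any size, the gap is $O(1/T)$ provided that one player satisfies $S_t\le4S_{t+1}$ for all large $t$.

By Lemma 3.1(4), the last condition holds whenever one player eventually mixes at most nine actions at a time.

**Theorem 5.2.** If $\max\{m,n\}\le8$, then
$$\sum_{t\ge0}\mathrm{Gap}(x_t,y_t)^2<\infty .$$
In particular, $(x_t,y_t)$ converges to the set of equilibria, and $\min_{t\le T}\mathrm{Gap}(x_t,y_t)=o(T^{-1/2})$.

The game used in [6, 7] is
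$$\begin{pmatrix}3&0&-3\\0&3&-4\\0&0&1\end{pmatrix},$$
and it has a unique equilibrium. In the experiments of [7], the last iterates of RM⁺, alternating RM⁺ and simultaneous PRM⁺ all fail to converge on it, while those of alternating PRM⁺ converge. Theorem 5.2 proves the last of these observations, from all initial strategies.

## 6 Discussion

**The Roles of Prediction and Alternation.** Prediction gives Lemma 4.1, which prevents growth when both norms are large. Alternation supplies the term $J_t$ in (4), which prevents growth when only one is large. With simultaneous updates that term is absent. A lopsided window is exactly the pattern that [6] reports for simultaneous PRM⁺.

**Regret Versus Duality Gap.** The two regrets refer to different strategy pairs, $(x_t,y_t)$ and $(x_{t+1},y_t)$. In every game, Theorem 4.4 and (12) below bound the gap of the uniform averages by
$$\frac1T\Big(O_A(1)-\sum_{t<T}I_t\Big).$$
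A rate slower than $1/T$ therefore requires the total improvement to be unbounded below. By Theorem 5.1, it also requires each player's effective learning rate to more than quadruple in a single step infinitely often.

**Size of the Constant.** The constant $C_A$ depends on quantities such as the complementarity margin of the game, and it can be large. Theorem 4.5 has no such dependence.

## 7 Conclusions and Future Work

Alternating PRM⁺ has bounded regret in every zero-sum matrix game, even though its effective learning rate is free to increase. In games with few actions, this gives $O(1/T)$ convergence of the averages and convergence of the last iterate.

We do not know whether $C_A$ can be bounded in terms of $d$ alone, or whether the exponent $2/5$ can be lowered. Theorem 4.8 treats extensive-form games with one learning rate per player. It does not cover predictive CFR⁺, which has a separate learning rate at each information set.

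## References

[1] K. Lyu, Z. Li, S. Arora. Understanding the generalization benefit of normalization layers: Sharpness reduction. NeurIPS 2022. arXiv:2206.07085.

[2] S. Hart, A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 2000.

[3] O. Tammelin. Solving large imperfect information games using CFR⁺. arXiv:1407.5042.

[4] O. Tammelin, N. Burch, M. Johanson, M. Bowling. Solving heads-up limit Texas hold'em. IJCAI 2015.

[5] G. Farina, C. Kroer, T. Sandholm. Faster game solving via predictive Blackwell approachability. AAAI 2021.

[6] G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo. Regret Matching⁺: (In)stability and fast convergence in games. NeurIPS 2023. arXiv:2305.14709.

[7] Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, W. Zheng. Last-iterate convergence properties of regret-matching algorithms in games. ICLR 2025. arXiv:2311.00676.

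[8] B. H. Zhang, I. Anagnostides, T. Sandholm. Scale-invariant regret matching and online learning with optimal convergence. arXiv:2510.04407.

[9] M. Sullins, I. A. Kash. IR-PRM⁺ with previous-utility prediction: Constant regret and best-iterate convergence. arXiv:2610.19016.

[10] N. Burch, M. Moravčík, M. Schmid. Revisiting CFR⁺ and alternating updates. *JAIR* 64, 2019.

[11] D. Chakrabarti, J. Grand-Clément, C. Kroer. Extensive-form game solving via Blackwell approachability on treeplexes. NeurIPS 2024.

[12] A. D. Nguyen, I. Anagnostides, B. H. Zhang, T. Sandholm. On the convergence of alternating regret matching algorithms. arXiv:2611.02521.

[13] B. Li, L. Huang. Why alternation speeds up counterfactual regret minimization? arXiv:2610.21970.

[14] B. Li, L. Huang. Linear last-iterate convergence of single-call scale-invariant regret matching. arXiv:2611.36410.

[15] A. Rakhlin, K. Sridharan. Optimization, learning, and games with predictable sequences. NeurIPS 2013.

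[16] V. Syrgkanis, A. Agarwal, H. Luo, R. Schapire. Fast convergence of regularized learning in games. NeurIPS 2015.

[17] A. J. Goldman, A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, 1956.

[18] O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization. ICML 2013.

[19] M. Zamani, F. Glineur. Exact convergence rate of the last iterate in subgradient methods. Preprint, 2023.

[20] S. Arora, Z. Li, K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. ICLR 2019.

## A Proof of Lemma 3.1

The map $[\cdot]^+$ is the projection onto a closed convex cone. It is nonexpansive, so $\|b_t\|\le\|a_t\|\le\|s_t\|\le\sqrt d$. The optimality conditions of the projections give
$$\langle k_t,Q_{t+1}\rangle=0,\qquad\langle k_t,z\rangle\ge0,\qquad\langle s_t-b_t,\,z-\phi_{t+1}\rangle\le0 \tag{5}$$
for every $z$ in the cone. Taking $z=Q_{t+1}$ in the last inequality gives $\langle s_t,b_t\rangle\ge\|b_t\|^2$.

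Put $\zeta=Q_{t+1}-\phi_t=a_t-b_{t-1}$. Then $\|\zeta\|\le\sigma_t$ and $\phi_{t+1}-\phi_t=\zeta+b_t$. Using (5) and $\langle s_t,\phi_t\rangle=0$,
$$H_t=\langle a_t,Q_{t+1}\rangle-\tfrac12\|a_t\|^2=\langle s_t,\zeta\rangle-\tfrac12\|a_t\|^2,\qquad P_t=\langle s_t,\zeta\rangle+\langle s_t,b_t\rangle .$$
The size bounds and item 1 follow.

Item 2 follows from
$$\langle s_t,\zeta\rangle=\langle a_t,\zeta\rangle+\langle k_t,\phi_t\rangle\ge\langle a_t,a_t-b_{t-1}\rangle\ge-\tfrac14\|b_{t-1}\|^2 .$$

For item 3, apply (5) at time $t-1$ with $z=Q_{t+1}$. This gives $\langle s_{t-1},\zeta\rangle\le\langle b_{t-1},\zeta\rangle$. Since $a_t=\zeta+b_{t-1}$,
$$H_t\le\langle s_t-s_{t-1},\zeta\rangle-\tfrac12\|\zeta\|^2-\tfrac12\|b_{t-1}\|^2\le\|s_t-s_{t-1}\|^2-\tfrac14\|\zeta\|^2-\tfrac12\|b_{t-1}\|^2 .$$
Now use $\|a_t\|^2\le\frac32\|\zeta\|^2+3\|b_{t-1}\|^2$.

For item 4, note that coordinatewise $\phi_{t+1}\ge Q_t+2s_t$ and $\phi_t\le Q_t+[s_{t-1}]^+\le2Q_t$. Hence
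$$\langle\phi_{t+1},\phi_t\rangle\ge\langle Q_t,\phi_t\rangle\ge\tfrac12\|\phi_t\|^2 .$$
This says that $\|\phi_{t+1}-\phi_t\|\le\|\phi_{t+1}\|\le S_{t+1}$. Cauchy–Schwarz on the support of $\phi_t$ gives $S_t-S_{t+1}\le\sqrt{|\operatorname{supp}\phi_t|}\,S_{t+1}$. ∎

## B Proofs for Section 4.1

For nonzero vectors $q,q'\ge0$, the triangle inequality gives
$$\Big\|\frac q{\|q\|_1}-\frac{q'}{\|q'\|_1}\Big\|\le C\,\frac{\|q-q'\|}{\|q\|}. \tag{6}$$

### B.1 Proof of Lemma 4.1

Assume $u<w$. The vectors $\phi_{t-1},\phi_t,\phi_{t+1}$ lie within $2\sqrt d$ of $Q_t$, and likewise for the row player. So (6) and Lemma 3.1 give, for $u-1\le t<w$,
$$\|x_{t+1}-x_t\|\le C\sigma^R_t/K_0,\qquad\|y_{t+1}-y_t\|\le C\sigma_t/K .$$
Here $C$ does not depend on $K_0\ge4\sqrt d$.

The vector $r_t$ is a $C$-Lipschitz function of $(x_t,y_t)$, and $s_t$ is a $C$-Lipschitz function of $(x_{t+1},y_t)$. Put $V_t=\|a_t^R\|^2+\gamma\|a_t\|^2\le2d$. We have $\gamma\le1$ and $K^{-2}=\gamma K_0^{-2}$, so Lemma 3.1(3) gives
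$$\sum_{t=u}^{w-1}(H_t^R+\gamma H_t)\le\frac C{K_0^2}\sum_{t=u-2}^{w-1}V_t-\frac16\sum_{t=u}^{w-1}V_t .$$
Choose $K_0^2\ge\max\{6C,16d\}$. The right side is then at most $d\le K_0^2/2$. ∎

### B.2 Proof of Lemma 4.3

Each norm changes by at most $\sqrt d\le K_0/4$ per step. Let $w\le T$ be the first time with $N_w\ge\Lambda K$. Let $t_0$ be the smallest time such that $N_t\ge2K$ throughout $[t_0,w]$. Then $t_0\ge2$ and $N_{t_0}\le3K$.

Let $u$ be the first time in $[t_0,w]$ at which one of the norms is below $K_0$, with $u=w$ if there is none. Lemma 4.1 with $\gamma=1$ gives $N_u^2\le18K^2+K_0^2$. Hence $N_u\le5K$, and so $u<w$.

If the small norm at time $u$ belongs to the column player, pass to the exchanged run. This changes each $N_t$ by at most $\sqrt d$. In either case we now have
$$\|R_u\|<K_0,\qquad\rho_u\le6K,\qquad N_w\ge(\Lambda-1)K,\qquad K<N_t\le(\Lambda+1)K\ \text{ on }[u,w].$$
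Since $B\le K$, the inequality $\|R_t\|\le B$ implies $\rho_t=N_t>K$. It remains to prove $\|R_t\|\le B$ on $[u,w]$, which we do by induction on $t$.

We may assume $\|R_t\|\ge K_0$. Let $u'$ be the smallest time such that the row norm is at least $K_0$ throughout $[u',t]$. Then $u'>u$ and $\|R_{u'}\|\le2K_0$. By the induction hypothesis, Lemma 4.1 applies on $[u',t]$ and gives
$$\|R_t\|^2\le4K_0^2+(\Lambda+1)^2K_0^2+K_0^2\le B^2 .\qquad∎$$

## C Analysis of Lopsided Windows

Throughout this section, $[u,w]$ is a $(K,B)$-lopsided window with $K\ge K_0$. Sums over time run over $u\le t<w$.

### C.1 Common Estimates

Let $\bar\rho_t=(\rho_t+\rho_{t+1})/2$ and $\chi_t=\bar\rho_t/S_{t+1}$. Then
$$\rho_{t+1}-\rho_t=H_t/\bar\rho_t,\qquad J_t=\chi_tP_t/\bar\rho_t .$$
We have $\chi_t=\|y_{t+1}\|\,\bar\rho_t/\|\phi_{t+1}\|$ and $\big|\bar\rho_t-\|\phi_{t+1}\|\big|\le2\sqrt d$. Together with (6), this gives
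$$\|y_{t+1}-y_t\|\le C/K,\qquad\big|\chi_t-\|y_t\|\big|\le C/K,\qquad\chi_t\ge1/C. \tag{7}$$

Define
$$\tilde P_t=P_t+\tfrac14\big(\|b_{t-1}\|^2-\|b_t\|^2\big),\qquad\Gamma=\sum\frac{\tilde P_t}{\bar\rho_t},\qquad D=\sum\frac{\|a_t\|^2}{\bar\rho_t},\qquad\xi=\frac{1+D}K .$$
By Lemma 3.1, $0\le\tilde P_t\le C$.

Let $c_t$ be either $1/\bar\rho_t$ or $1/S_{t+1}$. In both cases $c_t\le C/K$, and consecutive terms in the window satisfy $|c_{t+1}-c_t|\le C/(K\bar\rho_t)$. Summation by parts and $\|b_t\|\le\|a_t\|$ therefore give
$$\Big|\sum c_t(\tilde P_t-P_t)\Big|\le C\xi .$$
Using Lemma 3.1(1) for the first inequality, we conclude that
$$\rho_w-\rho_u\le\Gamma-\tfrac12D+C\xi,\qquad\sum J_t\ge\sum\frac{\chi_t\tilde P_t}{\bar\rho_t}-C\xi. \tag{8}$$

### C.2 Proof of Lemma 4.6

The Goldman–Tucker theorem [17] states that a feasible primal–dual pair of linear programs has optimal solutions in which each nonnegative variable and its dual slack have a positive sum. For our game it gives optimal strategies $x^*,y^\circ$ and $\delta\in(0,1]$ such that, with $E=\operatorname{supp}y^\circ$,
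$$x^{*\top}Ay-v\ge\delta\sum_{j\notin E}y_j\qquad\text{for every strategy }y. \tag{9}$$
Let $\nu\in(0,1]$ be the least norm of an optimal column strategy, attained at $y^{\min}$. Put
$$F=\sum_t\sum_{j\notin E}y_{t,j},\qquad W=\sum_t\sum_{j\in E}k_{t,j}.$$

**Step 1: an upper bound on $\Gamma$.** We have
$$P_t=\langle a_t-k_t,\phi_{t+1}-\phi_t\rangle\le2\sigma_t^2+\langle k_t,\phi_t\rangle .$$
Always $k_{t,j}\le C$. If $k_{t,j}>0$, then $Q_{t+1,j}=0$ and hence $\phi_{t,j}\le C$. Therefore
$$\langle k_t,\phi_t\rangle\le C\sum_{j\in E}k_{t,j}+CS_t\sum_{j\notin E}y_{t,j}.$$
Divide by $\bar\rho_t$ and sum, using $S_t\le C\bar\rho_t$ and $\sum\sigma_t^2/\bar\rho_t\le C(1+D)$. We obtain
$$\Gamma\le C_1\,(1+D+F+W/K), \tag{10}$$
where $C_1\ge1$ depends only on $d$.

Set
$$\eta=\frac{\nu\delta}{16C_1},\qquad y^*=(1-\eta)y^{\min}+\eta y^\circ .$$
Then $y^*$ is optimal and $\|y^*\|\le\nu+\eta$. The number $\eta$ depends only on $A$. From now on, $K$ is sufficiently large in terms of $A$ and $B$. In particular, $y_j^*\ge1/K$ for all $j\in E$.

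**Step 2: the row player's payoff.** Call a time $t\in[u,w)$ *bad* if $\|y_t\|\le\nu-\eta$, and let $Z$ be the number of bad times. No strategy of such small norm is optimal. By compactness, there is $c>0$, depending only on $A$, such that $f(y_t)\ge v+2c$ at every bad time.

Let $\ell=\lceil(2B+1)/c\rceil$. Consider a block of $\ell$ consecutive times in $[u,w)$ that starts at a bad time $t$. By (7), for large $K$, a best response to $y_t$ earns at least $v+c$ throughout the block. By (2), the sum of $g_\tau-v$ over the block is at least $\ell c-B\ge B+1$.

Over any subinterval of the window, (2) and (9) show that the sum of $g_\tau-v$ is at least $-B$. Over the whole window it is at least $\delta F-B$.

Choose disjoint blocks of the above kind greedily from the left, and let $\kappa$ be their number. They cover all but at most $\ell$ bad times, so $Z\le\ell(\kappa+1)$. Their complement consists of at most $\kappa+1$ intervals. Hence
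$$\sum(g_t-v)\ge\kappa(B+1)-(\kappa+1)B\ge Z/\ell-B-1 .$$
Average this with the bound $\delta F-B$. Shifting the time index changes the sum by at most $1$, so
$$\sum(g_{t+1}-v)\ge\frac{\delta F}2+\frac Z{2\ell}-B-2 .$$

**Step 3: conclusion.** At times that are not bad, (7) gives $\chi_t\ge\nu-2\eta$. Each bad time contributes at most $C/K$ to $\Gamma$. Since $\tilde P_t\ge0$, (8) gives
$$\sum J_t\ge(\nu-2\eta)\Gamma-CZ/K-C\xi .$$
Sum (4) with $z=y^*$. For $K\ge2C\ell$, the terms containing $Z$ have a nonnegative total, so
$$(\nu+\eta)\rho_w\ge\langle Q_w-Q_u,y^*\rangle\ge\frac WK+(\nu-2\eta)\Gamma+\frac{\delta F}2-B-2-C\xi .$$

Write $(\nu-2\eta)\Gamma=(\nu+2\eta)\Gamma-4\eta\Gamma$. By (8) and (10),
$$(\nu+2\eta)\Gamma\ge(\nu+2\eta)(\rho_w-\rho_u)+\frac{\nu D}2-C\xi,\qquad4\eta\Gamma\le\frac{\nu\delta}4\Big(1+D+F+\frac WK\Big).$$
Consequently,
$$(\nu+\eta)\rho_w\ge(\nu+2\eta)(\rho_w-\rho_u)+\frac{\nu D}4-C\xi-B-3 .$$
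For large $K$ we have $C\xi\le1+\nu D/4$ and $B+4\le K\le\rho_u$. Therefore
$$\eta\rho_w\le(\nu+2\eta)\rho_u+B+4\le3\rho_u .$$
The lemma holds with $\Lambda_A=3/\eta$. ∎

### C.3 Proof of Lemma 4.7

Here $B=20K_0\le C$. By enlarging $C_2$, we may assume that $K$ exceeds any fixed polynomial in $d$. Relabel time so that the window is $[0,L]$, with $L\le T$.

Let $p=\sqrt K\ge2$, $\ \alpha_t=p/(t+p)$ and $h_t=g_t-v$. Define $z_0=y_0$, $\bar h_0=h_0$ and
$$z_t=(1-\alpha_t)z_{t-1}+\alpha_ty_t,\qquad\bar h_t=(1-\alpha_t)\bar h_{t-1}+\alpha_th_t .$$
Note that $\sum\alpha_t\le p\log(eT)$.

**Step 1: the running average is a good comparator.** In $z_t$, the ratio of the weight of $y_\tau$ to that of $y_{\tau-1}$ is $(\tau-1+p)/\tau\ge1$. The last weight is $\alpha_t$. So (2) gives
$$0\le f(z_t)-v\le\bar h_t+B\alpha_t .$$

Let $U=\sum(\bar h_t-h_t)$. For $t\ge1$ we have $\bar h_t-h_t=(t/p)(\bar h_{t-1}-\bar h_t)$. Summing by parts and using $\bar h_{L-1}\ge-B\alpha_{L-1}$,
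$$U=\frac1p\Big(\sum\bar h_t-L\bar h_{L-1}\Big)\le\frac1p\Big(U+\sum h_t\Big)+B .$$
By (8), $\sum J_t\ge-C\xi$. Summing (4) with an optimal $z$ then gives $\sum h_t\le12K+C\xi$. Hence $U\le C\sqrt K+C\xi$, and
$$\sum\big(f(z_t)-g_{t+1}\big)\le C\sqrt K\log(eT)+C\xi. \tag{11}$$

**Step 2: an energy estimate.** Define
$$\mathcal E(Q,z)=\|Q\|\|z\|-\langle Q,z\rangle=\tfrac12\|Q\|\|z\|\,\Big\|\frac Q{\|Q\|}-\frac z{\|z\|}\Big\|^2 .$$
This function is nonnegative and convex in $z$. Put $\mathcal E_t=\mathcal E(Q_t,z_t)$ and $\mathcal E_t^+=\mathcal E(Q_{t+1},z_t)$.

Since $\|\phi_t-Q_t\|\le\sqrt d$, we have $\mathcal E(Q_t,y_t)\le C/K$. Thus $\mathcal E_0\le C/K$, and convexity gives $\mathcal E_t\le(1-\alpha_t)\mathcal E^+_{t-1}+C\alpha_t/K$ for $t\ge1$. Therefore
$$\sum(\mathcal E_t^+-\mathcal E_t)\ge\alpha_T\sum\mathcal E_t^+-C\log(eT).$$

For an upper bound on the same sum, (4) and Lemma 3.1(1) give
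$$\mathcal E_t^+-\mathcal E_t\le\big(\|z_t\|-\chi_t\big)\frac{H_t}{\bar\rho_t}-\frac{\chi_t\|a_t\|^2}{2\bar\rho_t}+f(z_t)-g_{t+1}.$$
By (7), the subtracted terms $\chi_t\|a_t\|^2/(2\bar\rho_t)$ sum to at least $2c_0D$, where $1/c_0$ is bounded by a polynomial in $d$.

By (6), (7) and the second formula for $\mathcal E$,
$$\big|\|z_t\|-\chi_t\big|\le\|z_t-y_t\|+C/K\le C\sqrt{\mathcal E_t^+/K}+C/K .$$
Also $|H_t|/\bar\rho_t\le C\sigma_t/K$. So for every $\varepsilon>0$,
$$\big(\|z_t\|-\chi_t\big)\frac{H_t}{\bar\rho_t}\le\frac{\varepsilon\sigma_t^2}K+\frac C\varepsilon\Big(\frac{\mathcal E_t^+}{K^2}+\frac1{K^3}\Big).$$
Since $\bar\rho_t\le11K$, we have $\sum\sigma_t^2\le CK(1+D)$. Choose $\varepsilon$, inverse polynomial in $d$, so that $\varepsilon\sum\sigma_t^2/K\le c_0D+1$. Combining the two bounds on $\sum(\mathcal E_t^+-\mathcal E_t)$ with (11),
$$c_0D+\Big(\alpha_T-\frac C{K^2}\Big)\sum\mathcal E_t^+\le C\sqrt K\log(eT)+\frac{CT}{K^3}+C\xi .$$

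For large $C_2$ we have $\alpha_T\ge\frac12\min\{1,\sqrt K/T\}\ge C/K^2$, as well as $T\le K^3$ and $C\xi\le1+c_0D/2$. Hence
$$D\le C\sqrt K\log(eT).$$

**Step 3: conclusion.** By Cauchy–Schwarz,
$$\rho_L-\rho_0\le\frac CK\sum\sigma_t\le C\sqrt{\frac{T(1+D)}K}\le C\sqrt{\frac{T\log(eT)}{\sqrt K}}\le\frac{CK}{\sqrt{C_2}} .$$
None of the constants $C$ depends on $C_2$, so this is at most $K$ when $C_2$ is large enough. ∎

## D Proofs for Section 5

### D.1 Two Inequalities

Let $\omega_t$ be positive and nondecreasing, and put $\Omega=\sum_{t<T}\omega_t$. Let $\bar x$, $\bar x^+$ and $\bar y$ be the $\omega$-weighted averages of $x_t$, $x_{t+1}$ and $y_t$ over $t<T$. Adding (2) to its column version gives
$$0\le\Omega\cdot\mathrm{Gap}(\bar x^+,\bar y)\le2\omega_{T-1}N_T-\sum_{t<T}\omega_tI_t. \tag{12}$$
Summation by parts gives $\|\bar x-\bar x^+\|_1\le2\omega_{T-1}/\Omega$. So replacing $\bar x^+$ by $\bar x$ changes the gap by at most $\omega_{T-1}/\Omega$.

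Put $M_T=\sum_{t<T}I_t$. With constant weights, (12) gives $M_T\le2N_T$. By (3), $\big|M_T-\sum_{t<T}J_t\big|\le1$.

Next, for $t\ge1$, let $\Pi_t=\|b_{t-1}\|^2/S_t$, with $\Pi_t=0$ if $S_t=0$. We claim that for $t\ge1$ and $q>0$,
$$S_t\le4qS_{t+1}\quad\Longrightarrow\quad J_t\ge\Pi_{t+1}-q\Pi_t. \tag{13}$$

If $S_t>0$, this is Lemma 3.1(2) divided by $S_{t+1}$. If $S_t=0$, Lemma 3.1(4) shows that $\phi_\tau=0$ for all $\tau\le t$. By induction $Q_\tau=0$ for all $\tau\le t$, so $b_{t-1}=0$. There are then two cases. If $S_{t+1}>0$, Lemma 3.1(2) again gives the claim. If $S_{t+1}=0$, then $y_t$ and $y_{t+1}$ are both uniform and $J_t=0$.

The same implication holds for the row player, with $I_t$ and $\Pi_t^R$.

### D.2 Proof of Theorem 5.1

Suppose $n\le9$. By Lemma 3.1(4), (13) applies with $q=1$ for all $t\ge1$. We have $J_0\ge-1$. Also $\Pi_1\le\frac12$, because $b_0=[s_0]^+$ and $\phi_1=2[s_0]^+$. Telescoping gives $\sum_{t<T}J_t\ge-2$, and hence $M_T\ge-3$. If instead $m\le9$, the same argument for the row player gives $M_T\ge-2$.

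Write $N=\max_{t\le T}N_t$. Summation by parts gives
$$\sum_{t<T}\omega_tI_t=\omega_{T-1}M_T-\sum_{t=1}^{T-1}(\omega_t-\omega_{t-1})M_t\ge-\omega_{T-1}(3+2N).$$
By (12), $\mathrm{Gap}(\bar x,\bar y)\le4(N+1)\,\omega_{T-1}/\Omega$. For $\omega_t=(t+1)^k$ we have $\omega_{T-1}/\Omega\le(k+1)/T$. The two rates now follow from Theorems 4.4 and 4.5.

Finally, suppose that one player satisfies $S_t\le4S_{t+1}$ from some time on. Telescoping (13) from that time shows that $M_T$ is bounded below, and the same calculation gives the rate $O(1/T)$. ∎

### D.3 Proof of Theorem 5.2

Now (13) holds for both players with $q=(1+\sqrt8)/4<1$. By Theorem 4.4 and Section D.1, the partial sums of $I_t$ and $J_t$ are bounded above. Summing (13) gives
$$\sum_t(\Pi_t+\Pi_t^R)<\infty .$$
The numbers $S_t$ and $S_t^R$ are bounded, again by Theorem 4.4. Hence $\sum_t(\|b_t\|^2+\|b_t^R\|^2)<\infty$.

The positive entries of $r_t$ and $s_t$ equal the corresponding entries of $b_t^R$ and $b_t$. So for $t\ge2$,
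$$\mathrm{Gap}(x_t,y_t)=\max_ir_{t,i}+\max_js_{t-1,j}-J_{t-1}\le\|b_t^R\|+\|b_{t-1}\|+\Pi_{t-1}.$$
The right side is square summable. Convergence to the set of equilibria follows by compactness. The best-iterate rate follows by summing over $T/2\le t\le T$. ∎

## E Proof of Theorem 4.8

Multiplying $A$ by a positive constant, or multiplying both strategy sets by the same positive constant, only rescales the run. We may therefore assume that $X$ and $Y$ lie in the unit ball, that $\|A\|_{\mathrm{op}}\le\frac12$, and that $\|r_t\|,\|s_t\|\le\sqrt d$. Constants $C$ may now depend on the two cones and their normalizing vectors.

The cones lie in nonnegative orthants, so their elements have nonnegative inner products. Together with (5), this gives (2). Orthogonality, (3) and (4) are unchanged. The proof of Lemma 3.1, apart from item 4, uses only projection onto a convex cone, and item 4 is not used in Appendices B and C. Since $Y$ is compact and does not contain $0$, the quantities $\langle\mathbf e,q\rangle$ and $\|q\|$ are comparable on $\mathcal C$. This gives (6) and (7).

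Coordinates are used in only two other places, both in Appendix C.2.

**The vector $k_t$.** By (5), $k_t$ lies in the dual cone of $\mathcal C$. Thus $k_t=\mu_t+M^\top\lambda_t$ with $\mu_t\ge0$. Project this equation onto $\ker M$. By Carathéodory's theorem, we may choose $\mu_t$ supported on coordinate vectors whose projections are linearly independent. There are finitely many such families, so $\|\mu_t\|\le C\|k_t\|\le C$.

For $z\in\mathcal C$ we have $\langle k_t,z\rangle=\langle\mu_t,z\rangle$. In particular, $\mu_{t,j}>0$ forces $Q_{t+1,j}=0$. These are the only properties of the coordinates of $k_t$ used in Appendix C.2, so we replace $k_{t,j}$ there by $\mu_{t,j}$.

**Inequality (9).** The two players' problems form a primal–dual pair of linear programs. The Goldman–Tucker theorem gives optimal strategies $x^*,y^\circ$ and vectors $\lambda$ and $\mu^*\ge0$ such that
$$A^\top x^*=v\,\mathbf e+M^\top\lambda+\mu^*,\qquad\mu^*+y^\circ>0 .$$
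Thus $x^{*\top}Ay-v=\langle\mu^*,y\rangle$ on $Y$, which gives (9).

With these replacements, Appendices B and C and the proofs in Section 4.2.1 apply as written. ∎
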